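# Horizon-Free Learning in Zero-Sum Markov Games against Arbitrary Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the episode length $H$ affects the regret of learning an unknown zero-sum Markov game over $K$ episodes. The game has $S$ states, $A$ and $B$ actions for the two players, time-homogeneous dynamics, and total reward at most one. A single agent is known to achieve regret independent of $H$. We ask: *Does this remain true when an arbitrary opponent has a say in which data are collected?* The answer depends on when the learner may react. (i) A learner that fixes a Markov policy before each episode must suffer regret $\Omega(\min\{K,\log\log H\})$, already in a game with two states. (ii) This dependence on $H$ is tight: such a learner can achieve regret $\tilde O(\sqrt{S^3ABK}+S^4A^2B^2\log\log H)$. (iii) A learner that reacts within an episode can achieve regret $\tilde O(\sqrt{S^3AB}\,K^{3/4})$ for every $H$. The notation $\tilde O$ hides no dependence on $H$. To our knowledge, (iii) is the first horizon-free regret bound against an arbitrary opponent.

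## 1 Introduction

In episodic reinforcement learning (RL), an agent interacts with an unknown environment for $K$ episodes of $H$ steps each. Jiang and Agarwal (2018) asked whether long episodes make learning harder once the total reward of an episode is normalized to at most one. For tabular, time-homogeneous Markov decision processes (MDPs), the dependence on $H$ was first reduced to polylogarithmic (Wang et al., 2020; Zhang et al., 2021) and then removed (Li et al., 2021; Zhang et al., 2022; Zhou et al., 2026). These results concern an agent that decides by itself which data to collect. For an agent facing an arbitrary opponent, we know of no comparable result, positive or negative. This paper gives one of each.

**Motivation and Scope of this Work.** A transition that has not occurred in $N$ trials may still have probability about $1/N$. An optimistic learner can be disappointed by it each time $N$ doubles, and $N$ can double $\log_2(KH)$ times. In an MDP, the learner can skip these scales by collecting many samples on purpose. In a game, the opponent can ration the samples.

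We consider two-player zero-sum games with simultaneous moves and observed actions, and we measure regret against the value of the game. Our central question is: *How must the number of episodes needed to secure the value of an unknown game grow with the horizon?*

### 1.1 Our Contributions

1. **A lower bound for Markov learners.** In the usual protocol, the learner selects a Markov policy before each episode. Theorem 2 shows that horizon-free regret is impossible in this protocol, even if the selection is random and private.

2. **A matching upper bound.** Theorem 1 gives a Markov learner whose regret has a horizon-free $\sqrt K$ term and an additive $\log\log H$ term. For games of fixed size, Markov learners therefore need $\Theta(\log\log H)$ episodes to reach a small constant average regret.

3. **Horizon-free regret through reaction.** Theorem 3 removes $H$ altogether by revising the model after every step. We do not know whether its exponent $3/4$ is optimal.

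4. **Perturbation bounds for games.** Relative errors of size $\epsilon$ in the transition probabilities cost $O(S\epsilon)$ against any opponent (Lemma 1). Shortening the horizon by a fraction $\epsilon$ has a cost of the same order (Proposition 1).

### 1.2 Related Work

1. **Horizon-Free RL.** For MDPs, Zhang et al. (2022) obtained horizon-free regret polynomial in the size of the MDP, and Zhou et al. (2026) obtained an asymptotically optimal bound. We do not improve the state of the art for MDPs. The closest result for games is that of Li and Yang (2023), who give horizon-free sample complexity when the learner directs the data collection.

2. **Online Learning in Markov Games.** Learning against an uncontrolled opponent was studied by Brafman and Tennenholtz (2002), Wei et al. (2017), Xie et al. (2020) and Jin et al. (2022). Tian et al. (2021) and Liu et al. (2026) also treat unobserved opponent actions. These guarantees scale polynomially with the horizon, a mixing time or a diameter.

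3. **Techniques.** Stability under entrywise relative perturbations is classical for stationary distributions (O'Cinneide, 1993) and discounted games (Solan, 2003). Lemma 1 extends a bound of Zhou et al. (2026) on the total movement of the optimal value function of an MDP. Comparisons between horizons for MDPs appear in Li et al. (2021) and Zhang et al. (2022). We also use halving (Littlestone, 1988), value-tilted exponential weights (T. Zhang, 2022), reward-biased estimation (Kumar and Becker, 1982), and the replacement of a deadline by a multi-stage random clock (Carr, 1998).

## 2 Model and Problem Formulation

A game has finite sets of states, learner actions and opponent actions, of sizes $S$, $A$ and $B$. Every episode starts in a state $s_1$ and lasts $H$ steps. At step $t$, the players simultaneously choose $a_t$ and $b_t$. A reward $r_t\in[0,1]$ and a state $s_{t+1}$ are then drawn from an unknown law that depends only on the triple $z_t=(s_t,a_t,b_t)$.

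The learner knows $S,A,B,H,K$ and observes all states, actions and rewards. The opponent may know the game and the learner's algorithm, and may use the entire past. We write $\mathcal F_t$ for the past before the actions of step $t$. Given $\mathcal F_t$, the two actions are independent.

**Assumption 1. (Bounded Total Reward)** From every state and under every pair of strategies, the expected sum of rewards over $H$ steps is at most $1$.

This holds in particular under the usual almost-sure bound. Let $V_h^*(s)$ be the value of the $h$-step game started at $s$, let $V^*=V^*_H(s_1)$, and let $G_k$ be the total reward in episode $k$. The learner maximizes, and its regret is
$$\mathrm{Reg}(K)=KV^*-\mathbb E\sum_{k=1}^K G_k .$$
Note that $\mathrm{Reg}(K)\le K$. A learner is **Markov** if, before each episode, it selects a map from pairs $(t,s)$ to mixed actions and follows it throughout the episode. The selection may use all earlier data and private randomness.

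**Edges and kernels.** The learner can replace each reward $r$ by a Bernoulli$(r)$ draw, so in the upper bounds we take rewards in $\{0,1\}$. An *edge* at $z=(s,a,b)$ is a tuple $e=(z,r,s')$ with $(r,s')\neq(0,s)$. Let $\mathcal E(z)$ be the set of these edges and $\mathcal E$ the set of all edges, and put
$$d=|\mathcal E|=SAB(2S-1).$$
A *kernel* is a vector $q\in[0,1]^{\mathcal E}$ with $\sum_{e\in\mathcal E(z)}q_e\le1$ for every $z$. The remaining mass goes to the outcome $(0,s)$. The true kernel is $p$. For a function $U$ on states, define
$$\Delta_eU=r+U(s')-U(s),\qquad (Q_qU)(z)=U(s)+\sum_{e\in\mathcal E(z)}q_e\Delta_eU .$$
Thus $Q_qU$ is the expectation of $r+U(s')$ under $q$. Let $(\mathcal T_qU)(s)=\mathrm{val}[(Q_qU)(s,\cdot,\cdot)]$, where val is the value of a matrix game. Both operators are monotone and commute with adding constants. We have $V^*_0=0$ and $V_h^*=\mathcal T_pV^*_{h-1}$.

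**Objective.** We want to find the dependence of regret on $H$, both for Markov learners and for general learners. The next section prepares for this with two goals.

**Goal 1.** Bounding the cost of relative errors in the kernel, uniformly in $H$.

**Goal 2.** Replacing the $H$ time indices by a number of stages that does not depend on $H$.

## 3 Horizon-Free Perturbation Bounds

Our first result concerns a single episode, and expectations are conditional on its past. The proofs for this section are in Appendix A.

**Lemma 1. (Cost of Relative Errors)** *Let $U_0\ge U_1\ge\dots\ge U_H$ be random functions from states to $[0,1]$, with $U_{t-1}$ measurable with respect to $\mathcal F_t$. Put*
$$\delta_t=r_t+U_t(s_{t+1})-U_{t-1}(s_t),\qquad D_t=r_t+U_t(s_{t+1})-U_t(s_t).$$
*Let $\tau\in\{0,\dots,H\}$ satisfy $\{t\le\tau\}\in\mathcal F_t$. Suppose that $0\le\epsilon\le1/(4S)$, that $\ell_t\ge0$ are integrable, and that*
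$$\mathbb E\big[\delta_t+\epsilon|D_t|+\ell_t\mid\mathcal F_t\big]\ge0\quad\text{on }\{t\le\tau\}.\tag{1}$$
*Then the total reward $G$ of the episode satisfies*
$$U_0(s_1)\le\mathbb E\Big[G+U_\tau(s_{\tau+1})+2\sum_{t\le\tau}\ell_t\Big]+8S\epsilon .$$

**Discussion.** Suppose the learner plans with a kernel satisfying $|q_e-p_e|\le\epsilon p_e$, truncating values at $1$. Then (1) holds with $\ell_t=0$, and the plan falls short by at most $8S\epsilon$ against any opponent. The terms $\ell_t$ will account for edges not yet known to relative accuracy.

**Proposition 1. (Perturbation of the Horizon)** *For every $h\ge1$ and every state $s$,*
$$h\big(V^*_h(s)-V^*_{h-1}(s)\big)\le\sum_{s'}\min\{V^*_h(s),V^*_h(s')\}\le S\,V_h^*(s).$$

### 3.1 The Random-Clock Game

Consider a clock that starts at $J$ and, until it reaches $0$, decreases by one with probability $\alpha$ after each step. For a kernel $q$, define $W_0^q=0$ and, for $1\le j\le J$,
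$$W^q_j=\min\{1,\mathcal T_q\widetilde W_j^q\},\qquad \widetilde W^q_j=(1-\alpha)W^q_j+\alpha W^q_{j-1}.\tag{2}$$

**Proposition 2. (The Random Clock Is Close to the Deadline)** *Let $\iota\ge1$, $\gamma\in(0,1/4]$, $J=\lceil4\iota/\gamma^2\rceil$, $H\ge2J$ and $\alpha=(1+\gamma)J/H$.*

1. *System (2) has a unique solution. It lies in $[0,1]$, is nondecreasing in $j$, and is continuous in $q$.*
2. *The clock reaches $0$ within $H$ steps with probability at least $1-\exp(-\iota)$.*
3. *$W^p_J(s_1)\ge V^*-6S\gamma-\exp(-\iota)$.*

## 4 Algorithms

Set
$$\iota=\log(24dK),\qquad \beta=\iota\sqrt{d/(SK)}.$$
We assume $\beta\le1/(24S)$. Otherwise $K\le24\iota\sqrt{dSK}$, and both of our upper bounds hold for every learner.

At any time, let $N_z$ be the number of visits to $z$. For $e\in\mathcal E(z)$, let $n_e(N)$ count the occurrences of $e$ in the first $N$ visits. An edge is *seen* once it has occurred. Let $Y_e$ count the visits to $z$ up to and including the first occurrence of $e$, so that $Y_e=N_z$ while $e$ is unseen. The confidence set $\mathcal C$ consists of the kernels $q$ with
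$$|n_e(N)-q_eN|\le\beta q_eN+\iota/\beta\qquad\text{for all }z,\ e\in\mathcal E(z),\ N\le N_z .$$
This set is compact and shrinks over time, while $Y$ grows.

Our Markov learner guesses the order of magnitude of each edge probability. Let $\Lambda=\{2^{-i}:0\le i\le\lceil\log_2(KH)\rceil\}^{\mathcal E}$ and $\eta=1/(56d)$. An index $k$ refers to the data at the start of episode $k$.

**Algorithm 1.** Before episode $k$:

1. Let $\mathcal C_k(\lambda)=\{q\in\mathcal C_k:q\le\lambda\}$. Let $\Lambda_k$ contain the $\lambda\in\Lambda$ for which $\mathcal C_k(\lambda)\ne\emptyset$ and $\lambda_eY^k_e\le3\iota$ for all $e$. If $\Lambda_k$ is empty, play uniformly in this episode.
2. For $\lambda\in\Lambda_k$, set $V^{k,\lambda}_0=0$ and
$$V^{k,\lambda}_h(s)=\min\Big\{1,\ \mathrm{val}\Big[\max_{q\in\mathcal C_k(\lambda)}(Q_qV^{k,\lambda}_{h-1})(s,a,b)\Big]_{a,b}\Big\},\qquad f_k(\lambda)=V^{k,\lambda}_H(s_1).$$
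3. Form the distribution $w_k(\lambda)\propto\exp(\eta kf_k(\lambda)-\langle\lambda,Y^k\rangle)$ on $\Lambda_k$.
4. For each $e$, let $\hat\lambda^k_e$ be the largest $x$ with $w_k(\lambda_e\ge x)\ge1/(2d)$.
5. At step $t$, play a maximin mixed action of the matrix defining $V^{k,\hat\lambda^k}_{H-t+1}(s_t)$.

A union bound gives
$$w_k(\lambda\le\hat\lambda^k)\ge1/2.\tag{3}$$
Hence $\mathcal C_k(\hat\lambda^k)\neq\emptyset$. Each coordinate of $\hat\lambda^k$ comes from a member of $\Lambda_k$, so $\hat\lambda^k\in\Lambda_k$ and step 5 is well defined.

Our second learner selects a new model at every step. Set $\gamma=\sqrt{d\iota/S}\,K^{-1/4}$ and $c=1/(\gamma\sqrt K)$, and take $J,\alpha$ as in Proposition 2. If $\gamma>1/4$ or $H<2J$, it runs Algorithm 1. Otherwise it proceeds as follows, where a superscript $t$ refers to all data gathered before the current step.

**Algorithm 2.** Start each episode with the clock at $j=J$. At each step:

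1. Compute
$$\Psi^t_j(s)=\max\Big\{0,\ \max_{q\in\mathcal C^t}\big[W^q_j(s)-c\langle q,Y^t\rangle\big]\Big\},$$
with $\Psi^t=0$ if $\mathcal C^t$ is empty.
2. If $\Psi^t_j(s_t)>0$, let $q^t$ attain the maximum at $(s_t,j)$, and play a maximin mixed action of $(Q_{q^t}\widetilde W_j^{q^t})(s_t,\cdot,\cdot)$. Otherwise play uniformly.
3. Record the outcome. If $j>0$, decrease $j$ by one with probability $\alpha$.

Our guarantees are statistical. We do not claim that either algorithm runs in polynomial time.

## 5 Main Results and Analysis

The constants hidden by $O(\cdot)$ in the theorems are absolute.

**Theorem 1. (Upper Bound for Markov Learners)** *Under Assumption 1, against every opponent, Algorithm 1 satisfies*
$$\mathrm{Reg}(K)=O\Big(\iota\sqrt{S^3ABK}+X\log(2+K/X)\Big),\qquad X=S^4A^2B^2\big(\iota+\log\log(4H)\big).$$

**Theorem 2. (Lower Bound for Markov Learners)** *Let $H\ge2^{32}$ and $K\ge1$. For every Markov learner, there are a game with $(S,A,B)=(2,2,3)$ and total reward at most $1$ almost surely, and an opponent, such that*
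$$\mathrm{Reg}(K)\ge\tfrac1{140}\min\{K,\log_2\log_2H\}.$$
*The opponent does not see the learner's private randomness.*

**Discussion.** Fix $S,A\ge2$ and $B\ge3$. Two-armed bandits already force regret $\Omega(\sqrt K)$ (Auer et al., 2002). The minimax regret of Markov learners is therefore $\sqrt K+\min\{K,\log\log H\}$, up to a factor $O(\log K)$. For any fixed $\varepsilon<1/140$, the smallest $K$ at which they can guarantee $\mathrm{Reg}(K)\le\varepsilon K$ is $\Theta(\log\log H)$.

**Theorem 3. (Horizon-Free Regret)** *Under Assumption 1, for every $H$ and against every opponent, Algorithm 2 satisfies*
$$\mathrm{Reg}(K)=O\big(\iota\sqrt{S^3AB}\,K^{3/4}\big).$$

**Discussion.** A general learner thus reaches average regret $\varepsilon$ in $\mathrm{poly}(S,A,B,1/\varepsilon)$ episodes, however long they are. The contrast with Theorem 2 resembles the Big Match, where good strategies must respond to the opponent's past moves (Blackwell and Ferguson, 1968). Here, however, every game has an optimal Markov policy. The need to respond comes from not knowing the game.

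### 5.1 Main Technical Challenges and Overview of the Analysis

**Challenges.** Once an edge is seen, it is known to relative accuracy $O(\beta)$ after $O(\iota)$ further doublings of its visit count. From then on, Lemma 1 controls it. The difficulty lies with unseen edges. The learner cannot ignore them, because they may be what deters the opponent from an action. Nor can it force the opponent to test them.

**Proof Sketch for Theorem 1.** If the learner relies on an unseen edge that fails to occur, the quantile rule ensures that an $\Omega(1/d)$ share of the weight is penalized. The logarithm of the number of guesses is $O(d\log\log(4KH))$. The tilt $\eta kf_k$ offsets the penalties against the amount by which earlier plans exceeded $V^*$, which makes the horizon term additive. See Appendix C.

**Proof Sketch for Theorem 2.** The learner must play a risky action with an unknown probability $\theta$. In each episode, the opponent punishes either too much or too little risk, and reveals only one bit of $\log\theta$. See Appendix D.

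**Proof Sketch for Theorem 3.** There are only $SJ$ potentials $\Psi_j^t(s)$. Each lies in $[0,1]$ and decreases with the data. We charge all reliance on unseen edges to these decreases, so the number of scales never enters the analysis. See Appendix E.

## 6 Conclusion

We asked how the number of episodes needed to secure the value of an unknown game grows with the horizon. It grows as $\log\log H$ for Markov learners, and it need not grow for learners that react within an episode.

Three questions remain open. Can horizon-free regret be improved from $K^{3/4}$ to $\sqrt K$? What is the optimal dependence on $S$, $A$ and $B$? What is the cost of the horizon when the opponent's actions are hidden?

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- D. Blackwell, T. Ferguson. The Big Match. *Ann. Math. Statist.*, 1968.
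- R. Brafman, M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.
- P. Carr. Randomization and the American put. *Rev. Financ. Stud.*, 1998.
- N. Jiang, A. Agarwal. Open problem: The dependence of sample complexity lower bounds on planning horizon. *COLT*, 2018.
- C. Jin, Q. Liu, T. Yu. The power of exploiter: Provable multi-agent RL in large state spaces. *ICML*, 2022.
- P. R. Kumar, A. Becker. A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Automat. Control*, 1982.
- S. Li, L. Yang. Horizon-free learning for Markov decision processes and games: Stochastically bounded rewards and improved bounds. *ICML*, 2023.
- Y. Li, R. Wang, L. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. *FOCS*, 2021.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
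- J. Liu, H. Luo, L. Ratliff, Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.
- C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 1993.
- E. Solan. Continuity of the value of competitive Markov decision processes. *J. Theoret. Probab.*, 2003.
- Y. Tian, Y. Wang, T. Yu, S. Sra. Online learning in unknown Markov games. *ICML*, 2021.
- R. Wang, S. Du, L. Yang, S. Kakade. Is long horizon RL more difficult than short horizon RL? *NeurIPS*, 2020.
- C.-Y. Wei, Y.-T. Hong, C.-J. Lu. Online reinforcement learning in stochastic games. *NeurIPS*, 2017.
- Q. Xie, Y. Chen, Z. Wang, Z. Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. *COLT*, 2020.
- T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*, 2022.
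- Z. Zhang, X. Ji, S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.
- Z. Zhang, X. Ji, S. Du. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. *COLT*, 2022.
- R. Zhou, Z. Zhang, M. Fazel, S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

## Appendix A: Perturbation Bounds

### A.1 Proof of Lemma 1

Let $\Phi_t=\sum_s(U_{t-1}(s_t)-U_{t-1}(s))^+\in[0,S]$. Since $r_t\ge0$,
$$\Phi_{t+1}+Sr_t\ge\sum_s\big(r_t+U_t(s_{t+1})-U_t(s)\big)^+.$$
The term $s=s_t$ equals $D_t^+$. Because $U_t\le U_{t-1}$, every other term is at least
$$\big(U_{t-1}(s_t)-U_{t-1}(s)+\delta_t\big)^+\ge\big(U_{t-1}(s_t)-U_{t-1}(s)\big)^++\delta_t\mathbf 1\{U_{t-1}(s_t)>U_{t-1}(s)\}.$$
Therefore
$$\Phi_{t+1}-\Phi_t+Sr_t\ge D_t^++g_t\delta_t,\tag{4}$$
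where $g_t\in[0,S-1]$ is $\mathcal F_t$-measurable.

Put $\Gamma=\mathbb E\sum_{t\le\tau}(\epsilon|D_t|+\ell_t)$. By (1),
$$\mathbb E\sum_{t\le\tau}\delta_t\ge-\Gamma,\qquad \mathbb E\sum_{t\le\tau}g_t\delta_t\ge-(S-1)\Gamma.\tag{5}$$
Summing (4) and using $\mathbb EG\le1$ gives $\mathbb E\sum_{t\le\tau}D_t^+\le2S+(S-1)\Gamma$. Since $D_t\ge\delta_t$, we have $|D_t|\le2D_t^+-\delta_t$, and hence $\mathbb E\sum_{t\le\tau}|D_t|\le4S+2S\Gamma$.

Substituting this into the definition of $\Gamma$ and using $2S\epsilon\le1/2$ yields
$$\Gamma\le8S\epsilon+2\mathbb E\sum_{t\le\tau}\ell_t.$$
Finally, $\sum_{t\le\tau}\delta_t\le G+U_\tau(s_{\tau+1})-U_0(s_1)$. The first inequality in (5) completes the proof. ∎

### A.2 Proof of Proposition 1

Write $V_h=V_h^*$. These functions are nonnegative and nondecreasing in $h$. The second inequality is immediate, and we prove the first by induction. For $h=1$, the term $s'=s$ suffices.

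Suppose it holds for $h$, and define on $[0,\infty)$
$$\psi(v)=\Big(v-\frac1h\sum_{s'}\min\{v,V_h(s')\}\Big)^+.$$
This function is convex and nonnegative with $\psi(0)=0$, so it is nondecreasing. Its slope is at most $1$. The induction hypothesis gives $V_{h-1}\ge\psi\circ V_h$. For any mixed actions at $s$, Jensen's inequality gives
$$\mathbb E[r+V_{h-1}(s')]\ge\mathbb E[r+\psi(V_h(s'))]\ge\mathbb E\,\psi(r+V_h(s'))\ge\psi\big(\mathbb E[r+V_h(s')]\big).$$
Taking max-min yields $V_h(s)\ge\psi(V_{h+1}(s))$, and so
$$h\big(V_{h+1}(s)-V_h(s)\big)\le\sum_{s'}\min\{V_{h+1}(s),V_h(s')\}.$$
Add $V_{h+1}(s)-V_h(s)$ to both sides. This turns the term $s'=s$ into $V_{h+1}(s)$. In the other terms, bound $V_h$ by $V_{h+1}$. The result is the claim for $h+1$. ∎

### A.3 Proof of Proposition 2

Given $W^q_{j-1}$, the right side of (2) is a monotone $(1-\alpha)$-contraction in $W^q_j$ for the supremum norm, and it preserves $[0,1]^S$. It is monotone in $W^q_{j-1}$ and jointly continuous in its arguments. Part 1 follows by induction on $j$.

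For part 2, the Chernoff bound gives $\Pr(\mathrm{Bin}(H,\alpha)<J)\le\exp(-\gamma^2J/4)\le\exp(-\iota)$.

For part 3, let $\pi(h,j)=\Pr(\mathrm{Bin}(h,\alpha)\ge j)$. We claim that $W^p_j\ge V^*_h-\pi(h,j)$ for all $h\le H$ and all $j$. This is clear if $h=0$, and it follows from $V_h^*\le1$ if $j=0$. Otherwise, induction on $h$ gives
$$\widetilde W^p_j\ge V^*_{h-1}-(1-\alpha)\pi(h-1,j)-\alpha\pi(h-1,j-1)=V^*_{h-1}-\pi(h,j).$$
Applying (2) proves the claim.

Take $h=\lfloor(1-2\gamma)H\rfloor$. Then $\alpha h\le(1-\gamma)J$, so $\pi(h,J)\le\exp(-\gamma^2J/2)\le\exp(-\iota)$. Moreover, $H-h\le3\gamma H$ and $h+1\ge H/2$. Proposition 1 now gives $V^*_H-V^*_h\le S(H-h)/(h+1)\le6S\gamma$. ∎

## Appendix B: Auxiliary Results Used in Both Upper Bounds

Call the data *regular* if the following hold:

- $p\in\mathcal C$;
- $p_eY_e\le\iota+1$ for every edge;
- $p_eY_e\ge\exp(-\iota)$ for every seen edge.

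Once irregular, the data remain irregular.

**Lemma 2. (Regularity)** *The data remain regular throughout with probability at least $1-1/(6K)$.*

*Proof.* Generate the outcomes of successive visits to each triple from an infinite i.i.d. sequence. Fix an edge with $p_e>0$, since the other edges almost surely never occur.

For $u=\pm\beta$ we have $\exp(u)-1\le u+u^2$. Thus $\exp(un_e(N)-(u+u^2)p_eN)$ is a nonnegative supermartingale in $N$ that starts at $1$. By Ville's maximal inequality, it ever exceeds $\exp(\iota)$ with probability at most $\exp(-\iota)$. Outside these two events, $p_e$ satisfies all its constraints in $\mathcal C$.

The index $T_e$ of the first occurrence of $e$ is geometric. Each of the events $p_eT_e>\iota+1$ and $p_eT_e<\exp(-\iota)$ has probability at most $\exp(-\iota)$. The total failure probability is at most $4d\exp(-\iota)=1/(6K)$. ∎

Call $e\in\mathcal E(z)$ *active* if it is seen and $p_eN_z<\iota/\beta^2$. Since $\beta^{-2}\le K$, under regular data every active edge satisfies
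$$Y_e\le N_z\le\iota K\exp(\iota)Y_e\le\exp(3\iota)Y_e.\tag{6}$$
Here $Y_e$ no longer changes, because $e$ is seen.

**Lemma 3. (One-Step Error)** *Suppose $p,q\in\mathcal C$ and $U$ takes values in $[0,1]$. Then*
$$(Q_qU-Q_pU)(z)\le6\beta\sum_{e\in\mathcal E(z)}p_e|\Delta_eU|+2\min\Big\{1,\sum_{e\in\mathcal E(z)}\omega_e(q)\Big\},$$
*where $\omega_e(q)=q_e+p_e$ for unseen edges, $\omega_e(q)=3\iota/(\beta N_z)$ for active edges, and $\omega_e(q)=0$ otherwise.*

*Proof.* For a seen edge, the two constraints at $N=N_z$ give $|q_e-p_e|\le\beta(p_e+q_e)+2\iota/(\beta N_z)$. Since $q_e\le p_e+|q_e-p_e|$ and $\beta\le1/3$,
$$|q_e-p_e|\le3\beta p_e+\frac{3\iota}{\beta N_z}.$$
If the edge is not active, the last term is at most $3\beta p_e$. Hence $|q_e-p_e|\le6\beta p_e+\omega_e(q)$ for every edge. To conclude, use $|\Delta_eU|\le2$ and $Q_qU-Q_pU\le2$. ∎

The sum $\sum_e p_e|\Delta_eU|$ is the expectation of $|r+U(s')-U(s)|$ given $z$. Lemma 3 will therefore supply condition (1) with $\epsilon=6\beta\le1/(4S)$.

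## Appendix C: Analysis of the Markov Learner

By induction on $h$, the functions $V_h^{k,\lambda}$ are nondecreasing in $h$ and $\lambda$, and nonincreasing in $k$. Also, $\Lambda_{k+1}\subseteq\Lambda_k$.

Let $\lambda^*$ be $p$ rounded up to the grid. Then $\lambda^*_e\le2p_e+1/(KH)$, so regular data give $\lambda_e^*Y_e\le2\iota+3\le3\iota$. Under regular data we therefore have $\lambda^*\in\Lambda_k$ and $p\in\mathcal C_k(\lambda^*)$, and hence $f_k(\lambda^*)\ge V^*$.

Write
$$\hat f_k=f_k(\hat\lambda^k),\qquad y^k=Y^{k+1}-Y^k,\qquad u_k=\min\{1,\langle\hat\lambda^k,y^k\rangle\}.$$
Let $\nu_k$ indicate that a new edge is seen in episode $k$. Let
$$v_k=\sum_{e\text{ active}}\min\Big\{1,\frac{N^{k+1}_z-N^k_z}{N^k_z}\Big\},$$
where $z$ is the triple of $e$ and activity is judged at the start of the episode.

### C.1 Per-Episode Progress

**Lemma 4.** *If the data are regular at the start of episode $k$, then, conditionally on the past,*
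$$\hat f_k\le48S\beta+\mathbb E\Big[G_k+\nu_k+14u_k+14\min\{1,\langle p,y^k\rangle\}+7\min\Big\{1,\frac{6\iota}{\beta}v_k\Big\}\Big].$$

*Proof.* Take $U_t=V^{k,\hat\lambda^k}_{H-t}$ and $\ell_t=2\min\{1,\sum_{e\in\mathcal E(z_t)}\omega_e(\hat\lambda^k)\}$, with $\omega$ computed from the data at the start of the episode. Since the learner plays a maximin action,
$$U_{t-1}(s_t)\le\mathbb E\Big[\max_{q\in\mathcal C_k(\hat\lambda^k)}(Q_qU_t)(z_t)\,\Big|\,\mathcal F_t\Big].$$
Lemma 3 and $q\le\hat\lambda^k$ now give (1).

Let $\tau$ be the first step $t$ at which $\sum_{i\le t}\ell_i\ge1$, a new edge occurs, or $t=H$. Put $L=\min\{1,\sum_{t\le\tau}\ell_t\}$. Since $\ell_t\le2$ and $U_H=0$, we have $\sum_{t\le\tau}\ell_t\le3L$ and $U_\tau(s_{\tau+1})\le L+\nu_k$. Lemma 1 yields
$$\hat f_k\le48S\beta+\mathbb E[G_k+\nu_k+7L].$$
Through step $\tau$, each visit to a triple increments $Y_e$ for all of its initially unseen edges. Therefore
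$$\sum_{t\le\tau}\ell_t\le2\langle\hat\lambda^k+p,y^k\rangle+\frac{6\iota}{\beta}\sum_{e\text{ active}}\frac{N_z^{k+1}-N_z^k}{N_z^k}.$$
The function $\min\{1,\cdot\}$ is subadditive and $6\iota/\beta\ge1$. Thus $L\le2u_k+2\min\{1,\langle p,y^k\rangle\}+\min\{1,6\iota v_k/\beta\}$. ∎

### C.2 Selection of the Scales

**Lemma 5.** *Let $X_0=(\log(2|\Lambda|)+3d\iota)/\eta$. If the data remain regular, then*
$$\sum_{k=1}^K\big(V^*-\hat f_k+14u_k\big)\le X_0+2X_0\log(1+K/X_0).$$

*Proof.* For $k\le K+1$, let $Z_k$ be the normalizing constant of $w_k$, and let $\bar f_k=\max_{\Lambda_k}f_k$. The definition of $\Lambda_k$, inequality (3) and the monotonicity of $f_k$ give
$$\exp(\eta k\bar f_k-3d\iota)\le Z_k\le2|\Lambda|\exp(\eta k\hat f_k).$$
Hence
$$\bar f_k-\hat f_k\le\min\{1,X_0/k\}\le\frac{2X_0}{X_0+k}.\tag{7}$$

If $y^k\ne0$, define
$$\phi(\lambda)=\frac{\sum_e\hat\lambda^k_ey^k_e\mathbf 1\{\lambda_e\ge\hat\lambda^k_e\}}{\langle\hat\lambda^k,y^k\rangle}\in[0,1].$$
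Its mean under $w_k$ is at least $1/(2d)$, and $\min\{1,\langle\lambda,y^k\rangle\}\ge\phi(\lambda)u_k$. Using $\exp(-x)\le1-\frac12\min\{1,x\}$ for $x\ge0$, we obtain
$$\sum_\lambda w_k(\lambda)\exp(-\langle\lambda,y^k\rangle)\le1-\frac{u_k}{4d}.$$
This also holds if $y^k=0$. Because $\Lambda_{k+1}\subseteq\Lambda_k$ and $f_{k+1}\le f_k$, it follows that
$$\log Z_{k+1}\le\log Z_k+\eta\bar f_k-\frac{u_k}{4d}.$$
Now $\log Z_1\le\log|\Lambda|+\eta\le\log(2|\Lambda|)$, while the term $\lambda^*$ gives $\log Z_{K+1}\ge\eta KV^*-3d\iota$. Summing over $k$ and using $1/(4d\eta)=14$ gives $\sum_k(V^*-\bar f_k+14u_k)\le X_0$. Adding the sum of (7) proves the lemma. ∎

### C.3 Proof of Theorem 1

If episode $k$ starts with regular data, set
$$\xi_k=V^*-\hat f_k+14u_k+48S\beta+\nu_k+14\min\{1,\langle p,y^k\rangle\}+7\min\{1,6\iota v_k/\beta\}.$$
Otherwise set $\xi_k=1$. By Lemma 4, $\mathrm{Reg}(K)\le\mathbb E\sum_k\xi_k$. Since $\xi_k\le39$, Lemma 2 shows that runs which become irregular contribute at most $7$.

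On the other runs, $\sum_k\nu_k\le d$ and $\sum_k\langle p,y^k\rangle\le d(\iota+1)$. The episodes at whose start a given edge is active form an interval. Bound the edge's contribution to $v_k$ by $1$ in the last of them, and by $\log_2(N_z^{k+1}/N_z^k)$ in the others. By (6), these contributions sum to at most $1+3\iota/\log2\le5\iota$.

Lemma 5 now gives
$$\mathrm{Reg}(K)\le X_0+2X_0\log(1+K/X_0)+48S\beta K+\frac{210\,d\iota^2}{\beta}+O(d\iota).$$
Both $S\beta K$ and $d\iota^2/\beta$ equal $\iota\sqrt{dSK}$. Finally, $\log|\Lambda|\le d\log\log_2(4KH)$ and $d\le2S^2AB$, so $X_0=O(X)$. ∎

## Appendix D: The Lower Bound: Proof of Theorem 2

**The games.** Set
$$n=\min\Big\{K,\Big\lfloor\frac{\log_2\log_2H-3}{2}\Big\rfloor\Big\},\qquad R=2^{n+5},\qquad\kappa=2/H.$$
Then $n\ge1$ and $n\ge\frac17\min\{K,\log_2\log_2H\}$. Draw $i$ uniformly from $\{0,\dots,2^n-1\}$ and put $\theta=R^{-2i}$. Since $(n+5)2^{n+1}\le2^{2n+3}\le\log_2H$, we have $\theta\ge R^2/H\ge4\kappa$.

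The game has an initial live state and an absorbing state with no rewards. A *win* gives reward $1$ and leads to absorption. A *loss* gives reward $0$ and leads to absorption. Otherwise the game stays live, with reward $0$. The learner chooses $a\in\{0,1\}$, and the probabilities are as follows.

| Opponent's action | Win | Loss |
|---|---|---|
| pass | $\kappa$ | $\kappa$ |
| low | $\kappa+a\kappa/\theta$ | $2\kappa$ |
| high | $\kappa+\theta/4$ | $\kappa+a/4$ |

Suppose the learner always plays $a=1$ with probability $\theta$. Against each action, wins and losses then have equal probabilities, each at least $\kappa$. Hence
$$V^*\ge\tfrac12\big(1-\exp(-4)\big)>0.490.\tag{8}$$

Define the *reference game* by deleting the terms $a\kappa/\theta$ and $\theta/4$ from the table. It does not depend on $\theta$. In it, every live step has a background win and a background loss, each with probability $\kappa$. There is also an extra loss, which we call a *kill*. A kill has probability $\kappa$ under low and $a/4$ under high.

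**The opponent.** For $k\le n$, the first $k-1$ of the $n$ binary digits of $i$ confine it to an interval. Let $i_k$ be the largest element of the lower half of this interval, and set $m_k=R^{-2i_k-1}\ge4\kappa$. If digit $k$ is $0$, then $\theta\ge Rm_k$. If it is $1$, then $\theta\le m_k/R$.

We define the opponent inductively in $k$, computing probabilities in the reference game. Because the learner is Markov, the actions $a_1,\dots,a_H$ that it would take in the live state can be drawn before the episode. Let $x_t$ be the conditional probability that $a_t=1$, given the first $k-1$ digits, the observed earlier episodes, and $a_1,\dots,a_{t-1}$. Set $x_t=0$ on histories of probability zero.

- If digit $k$ is $0$, the opponent plays low when $x_t\le m_k$ and passes otherwise.
- If digit $k$ is $1$, the opponent plays high when $x_t>m_k$ and passes otherwise.

The opponent uses the same rule in the true game. After episode $n$, it plays a minimax policy, so later episodes contribute nonnegative regret.

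**Reward in the reference game.** Here digit $k$ is uniform and independent of the earlier digits, the earlier episodes and the sequence $(a_t)$. Generate the outcomes of episode $k$ from independent uniform variables, one per step, using the same intervals for the background events under all actions. These variables are independent of $(a_t)$, so conditioning on their past does not change $x_t$.

Consider a hybrid opponent who plays low when $x_t\le m_k$ and high otherwise. At every live step, its conditional kill probability is at least $\kappa$, whereas background absorption has probability $2\kappa$. It therefore obtains a kill during the episode with probability at least $\frac13(1-\exp(-6))$.

Under the same actions and uniform variables, whenever the hybrid obtains a kill, so does one of the two actual opponents. Averaged over digit $k$, the kill probability is thus at least $\frac16(1-\exp(-6))$. Background wins and losses are equally likely, so
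$$\mathbb E_{\rm ref}G_k\le\tfrac12-\tfrac1{12}\big(1-\exp(-6)\big)<0.417.\tag{9}$$

**Return to the true game.** Couple the two games until one of the deleted win events occurs. Given the past, such an event has probability $x_t\kappa/\theta\le\kappa/R$ at a low step, and $\theta/4\le x_t/(4R)$ at a high step. In both cases this is at most $1/R$ times the conditional kill probability in the reference game.

An episode contains at most one kill. The coupling therefore fails within $n$ episodes with probability at most $n/R\le1/64$. By (8) and (9), the regret averaged over $i$ is at least $n(0.490-0.417-1/64)\ge n/20$. Some value of $i$ has regret at least this average. ∎

## Appendix E: Horizon-Free Regret: Proof of Theorem 3

We may assume $K\ge576(dS)^2\iota^4$, since otherwise $\mathrm{Reg}(K)\le K$ suffices. Then $\gamma\le1/4$ and $J\le5\iota/\gamma^2$.

If $H<2J$, then $H\le10\sqrt K$. Theorem 1 gives regret $O(\iota\sqrt{dSK}+d^2\iota^2)$, which is within the claimed bound. From now on, $H\ge2J$.

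The numbers $\Psi_j^t(s)$ lie in $[0,1]$, are nondecreasing in $j$, and vanish at $j=0$. They are nonincreasing in time, including across episodes. Thus the quantities $\rho_t=\sum_{s,j}(\Psi^t_j(s)-\Psi^{t+1}_j(s))$ are nonnegative, and over the entire run
$$\sum_t\rho_t\le SJ.\tag{10}$$
Let $j_t$ be the clock at step $t$. Call the step *positive* if $\Psi^t_{j_t}(s_t)>0$.

### E.1 Total Reliance on Unseen Edges

**Lemma 6.** *On every run,*
$$\sum_{t\text{ positive}}\ \sum_{\substack{e\in\mathcal E(z_t)\\ e\text{ unseen before }t}}q^t_e\le SAB\,(1+J/c).$$

*Proof.* Fix $z=(s,a,b)$. Its first visit contributes at most $1$. Let $t'<t$ be consecutive visits to $z$, possibly in different episodes, with $t$ positive.

We have $q^t\in\mathcal C^t\subseteq\mathcal C^{t'}$ and $Y^t\ge Y^{t'}$. Moreover, $Y^t_e=Y_e^{t'}+1$ for each $e\in\mathcal E(z)$ unseen before $t$. Evaluating the maximization at time $t'$ at the kernel $q^t$ gives
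$$\Psi^{t'}_{j_t}(s)\ge W^{q^t}_{j_t}(s)-c\langle q^t,Y^{t'}\rangle\ge\Psi^t_{j_t}(s)+c\sum_{e\in\mathcal E(z)\text{ unseen}}q_e^t.$$
The contribution of step $t$ is therefore at most $c^{-1}\sum_{j=1}^J(\Psi^{t'}_j(s)-\Psi^t_j(s))$. These bounds are nonnegative for all consecutive visits, and they telescope to at most $J/c$. Summing over $z$ proves the lemma. ∎

### E.2 Per-Episode Progress

Consider an episode that starts with regular data. Put $U_{t-1}=\Psi^t_{j_t}$, and let $\tau$ be the last step of the episode before which the data are regular. The functions $U_t$ are nonincreasing in $t$, and $\{t\le\tau\}\in\mathcal F_t$. We verify (1).

If step $t$ is not positive, then $\delta_t\ge0$ and we take $\ell_t=0$.

If it is positive, let $U'_t=\Psi^t_{j_{t+1}}$, which uses the new clock and the old data. For every $j$ we have $W_j^{q^t}-c\langle q^t,Y^t\rangle\le\Psi^t_j$. The clock moves independently of the actions and the outcome. By (2) and the choice of a maximin action,
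$$U_{t-1}(s_t)\le\mathbb E\big[(Q_{q^t}\widetilde W^{q^t}_{j_t})(z_t)\mid\mathcal F_t\big]-c\langle q^t,Y^t\rangle\le\mathbb E\big[(Q_{q^t}U'_t)(z_t)\mid\mathcal F_t\big].$$
Apply Lemma 3 to $U_t'$ with the current data. Since $0\le U_t'-U_t\le\rho_t$, replacing $U'_t$ by $U_t$ then costs at most $(1+6\beta)\rho_t$. Hence (1) holds with
$$\ell_t=2\rho_t+2\sum_{e\in\mathcal E(z_t)}\omega_e(q^t).$$

At the start of the episode, regularity and Proposition 2 give
$$U_0(s_1)\ge W^p_J(s_1)-cd(\iota+1)\ge V^*-6S\gamma-\exp(-\iota)-2cd\iota.$$
Also, $U_\tau(s_{\tau+1})=0$ unless the data become irregular or the clock fails to reach $0$. We apply Lemma 1 in each episode, and bound these exceptional events by Lemma 2 and Proposition 2. This gives
$$\mathrm{Reg}(K)\le K(6S\gamma+48S\beta+2cd\iota)+2\,\mathbb E\sum_t\ell_t+1,\tag{11}$$
where the sum runs over all steps taken with regular data.

### E.3 Parameter Selection

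We bound the sum in (11) on every run. Inequality (10) handles the terms $\rho_t$, and Lemma 6 handles the terms $q_e^t$. By regularity, the terms $p_e$ accumulated while an edge is unseen sum to at most $\iota+2$. By (6), the terms $3\iota/(\beta N_z)$ accumulated while it is active sum to at most $3\iota(1+3\iota)/\beta$. Therefore
$$\mathrm{Reg}(K)=O\Big(KS\gamma+Kcd\iota+\frac{dJ}{c}+SJ+KS\beta+\frac{d\iota^2}{\beta}\Big).$$
With our choices of $\gamma$, $c$ and $J$, each of the first three terms is $O(\sqrt{dS\iota}\,K^{3/4})$. The fourth is at most $5\sqrt K$. The last two equal $\iota\sqrt{dSK}$. Since $d\le2S^2AB$, the theorem follows. ∎
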